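# A necessary and sufficient condition for strong invariance principles in $L^p$ at rates between $n^{1/p}$ and $n^{1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving sum procedures for change point detection are calibrated through a strong invariance principle, whose rate determines the bandwidths covered by the theory. This paper characterises the processes for which such a principle holds in $L^p$. We consider any centred process in fixed dimension with moments of order $p>2$, and measure errors by the $L^p$ norm of the maximal deviation up to time $n$. Let $1/p<\alpha<1/2$, and let $n$ run through the powers of two. We show that the process can be coupled with a Wiener process with error $O(n^\alpha)$ if and only if it can be coupled, with error $O(n^\alpha)$, with two independent copies of its own first half placed end to end. No stationarity, mixing or Bernoulli shift structure is assumed, and the equivalence fails at both ends of the range of $\alpha$. It follows from a non-asymptotic inequality, which also gives the rate $n^{1/p}$ under a summability condition. We apply the results to moving sums of estimated factors in panels with constant second moments, and to nearly additive statistics of independent samples.

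*Keywords:* strong approximation, MOSUM, factor model, Wasserstein distance

*MSC subject classification:* 60F17, 62M10, 62H25

## 1 Introduction

Strong Invariance Principles (SIPs) are among the basic tools of change point analysis. A SIP places a partial sum process and a Wiener process on one probability space so that, up to time $n$, they differ by order $n^\alpha$ for some $\alpha<1/2$. Whilst a functional central limit theorem suffices for statistics that compare fixed fractions of a sample, the analysis of short windows needs a rate. For the moving sum (MOSUM) procedure of Hušková and Slabý (2001) with sample size $T$, the usual argument requires a bandwidth much larger than $T^{2\alpha}$. The general theory therefore takes a SIP as an assumption (Eichinger and Kirch, 2018; Kirch and Reckrühm, 2024), to be verified model by model.

The literature on this verification is large. For independent summands with $p$ moments, the optimal rate $n^{1/p}$ goes back to Komlós, Major and Tusnády (1975, 1976); see Einmahl (1989), Sakhanenko (2006) and Götze and Zaitsev (2008) for multivariate and $L^p$ versions. Mixing sequences are treated by, among others, Berkes and Philipp (1979) and Merlevède and Rio (2012). For functions of independent innovations, Berkes, Hörmann and Schauer (2011) pass the barrier $n^{1/4}$ using two Wiener processes, and Berkes, Liu and Wu (2014) reach $n^{1/p}$ with one. Their method is developed by Cuny, Dedecker and Merlevède (2018) and Karmakar and Wu (2020). Most recently, the preprint arXiv:2612.25775 gives sharp physical dependence conditions for the optimal rate in every fixed dimension. Each of these results concerns a particular class of processes. We are not aware of a condition that is both necessary and sufficient for a general process.

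Our starting point is the work of Barigozzi, Cho and Trapani (2024), who derive a SIP for outer products of estimated factors in order to calibrate a MOSUM test in large factor models. Following Aue et al. (2014), they approximate the two halves of a stationary segment by two *independent* Wiener processes. In particular, the two halves can be made independent at a small cost. This property looks much weaker than a SIP, since it involves a single cut and does not mention the Gaussian law.

In this paper, we show that it is equivalent to the SIP, in $L^p$ and for exponents $1/p<\alpha<1/2$. We define the *splitting cost* of a path as its Wasserstein distance from two independent copies of its first half. We then bound the optimal error of Gaussian approximation from above and below in terms of these costs (Theorem 1). The equivalence follows, for every centred process in $\mathbb R^d$ with $p>2$ moments (Theorem 2). When the costs are regularly varying with index in $(1/p,1/2)$, they give the exact order of the optimal error. No other exponent in $(0,1/2]$ can be included (Proposition 3).

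Several ideas behind the proof have earlier sources. Neininger and Sulzbach (2015) prove Donsker's theorem by viewing Wiener measure as a fixed point of concatenation. Le Gall (1986) and Mathieu and Sisto (2020) obtain central limit theorems by dyadic splitting, and Dedecker and Prieur (2004) measure dependence by coupling costs. We also use a transport inequality of Ledoux (2017); see Peyre (2018) for the quadratic case. The main additional step absorbs the errors committed at one scale into the Gaussian path at the next. No strong approximation theorem for independent variables is used.

Section 2 defines the splitting costs and outlines the construction. Section 3 states the main results, Section 4 gives applications and Section 5 concludes. All proofs are in the Appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|V\|_p=(\mathsf E|V|^p)^{1/p}$. The Wasserstein distance $\mathsf d_p(U,V)$ is the minimum of $\|U-V\|_p$ over all couplings, and its arguments may be random elements or their laws. $W_\Sigma$ is a Wiener process in $\mathbb R^d$ with $\mathsf{Cov}(W_\Sigma(1))=\Sigma$, which may be singular. $\mathsf{Vech}$ lists the lower triangular entries of a symmetric matrix. Probability spaces are enlarged whenever a coupling requires it.

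## 2 Splitting costs

### 2.1 Model

Let $\{S_t,\ t=0,1,\ldots\}$ be a process in $\mathbb R^d$ with $S_0=0$. A path of length $n$ is a sequence $x=(x(0),\ldots,x(n))$ with $x(0)=0$. Distances between paths, including $\mathsf d_p$, refer to the norm $|x|_\infty=\max_t|x(t)|$.

If $x$ has length $n$, the concatenation $x\oplus y$ agrees with $x$ up to time $n$ and equals $x(n)+y(t)$ at time $n+t$. For laws $\mu$ and $\mu'$, we write $\mu\oplus\mu'$ for the law of the concatenation of independent paths.

Let $\mu_n$ be the law of $(S_t)_{t\le n}$. The optimal error in the SIP is
$$
D_\Sigma(n)=\mathsf d_p\big(\mu_n,\,(W_\Sigma(t))_{t\le n}\big)=\min_{\text{couplings}}\Big\|\max_{t\le n}|S_t-W_\Sigma(t)|\Big\|_p .
$$

### 2.2 Methodology

**Definition 1.** The splitting costs of $S$ are $\omega_0=\|S_1\|_p$ and
$$
\omega_j=\mathsf d_p\big(\mu_{2^j},\ \mu_{2^{j-1}}\oplus\mu_{2^{j-1}}\big),\qquad j\ge1 .
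$$

Any one coupling gives an upper bound on $\omega_j$.

**Example 1.** Let $S_t=X_1+\dots+X_t$. If the $X_t$ are i.i.d., then $\omega_j=0$ for $j\ge1$. More generally, let $X_t=h(\eta_t,\eta_{t-1},\ldots)$ be an $L_p$-decomposable Bernoulli shift with exponent $a$. This means that the $\eta_t$ are i.i.d., that $X_t$ is centred and in $L^p$, and that replacing $\eta_{t-l},\eta_{t-l-1},\ldots$ by independent copies changes $X_t$ by at most $cl^{-a}$ in $L^p$. Recomputing the second half of the path from an independent past gives
$$
\omega_j\le c\sum_{l\le 2^{j-1}}l^{-a},\qquad j\ge1 .
$$

Repeated splitting reduces a path to independent pieces, but this alone gives no useful rate. There are about $n/L$ cuts at scale $L$, and their errors add up to $(n/L)^{1/2}$ times the size of one error.

We therefore build the Gaussian path from short scales to long ones, merging $K$ independent blocks at a time. The endpoint errors of the first $K-1$ blocks are truncated and inserted as a drift into the last Gaussian block. The resulting path has an explicit density close to one, so a small transport makes it Gaussian again. Because the first two moments nearly match, its endpoint hardly needs to move. The endpoint error then grows by a factor much smaller than $K^{1/2}$ at each merge.

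## 3 Theoretical properties

### 3.1 Assumptions

**Assumption 1.** *For some $p>2$:*

*(i) $S_0=0$, and $\mathsf E(S_t)=0$ and $\|S_t\|_p<\infty$ for all $t$.*

*(ii) $\sum_{j\ge0}2^{-j/2}\omega_j<\infty$.*

Part (i) is the only standing assumption in the characterisation. Part (ii) guarantees that a long-run covariance exists. It is equivalent to the finiteness of
$$
\Omega(n)=\sum_{j\ge0}\min\Big\{\Big(\frac n{2^j}\Big)^{1/p},\Big(\frac n{2^j}\Big)^{1/2}\Big\}\,\omega_j .
$$

### 3.2 Direct and inverse inequalities

**Theorem 1.**

*(a) Under Assumption 1 (i), we have $\omega_j\le3D_\Sigma(2^j)$ for every $\Sigma$ and every $j\ge1$.*

*(b) Under Assumption 1, the limit $\Sigma=\lim_j2^{-j}\mathsf{Cov}(S_{2^j})$ exists. Let $\kappa^2$ be the ratio of its largest to its smallest non-zero eigenvalue, with $\kappa=1$ if $\Sigma=0$. There is a constant $C$, depending only on $p$ and $d$, such that*
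$$
D_\Sigma(n)\le C\kappa\,\Omega(n)\qquad\text{for all }n\ge1. \tag{1}
$$

In (1), the $n/2^j$ cuts at a scale $2^j<n$ enter through the factor $(n/2^j)^{1/p}$. This is the usual bound for the largest of their errors, as opposed to their sum. The scales above $n$ account for the difference between $\mathsf{Cov}(S_n)$ and $n\Sigma$. In particular,
$$
\sum_j2^{-j/p}\omega_j<\infty\quad\text{implies}\quad D_\Sigma(n)=O(n^{1/p}).
$$

For i.i.d. summands we recover the classical bound $C\kappa n^{1/p}\|X_1\|_p$. For the Bernoulli shifts of Example 1, we obtain the rate $n^{1/p}$ if $a>1-1/p$, and $n^{1-a}$ if $1/2<a<1-1/p$. Sharp conditions of this kind are the subject of arXiv:2612.25775, and we record these rates only as an illustration. Since $C$ does not depend on the process, (1) also applies to triangular arrays.

### 3.3 Necessary and sufficient conditions

The coupling in $D_\Sigma(n)$ may depend on $n$. To describe approximation by a single Wiener process, let $S^\circ$ have the law $\mu_1\oplus\mu_1\oplus\mu_2\oplus\mu_4\oplus\cdots$. Thus $S^\circ$ is $S$ restarted independently at times $1,2,4,\ldots$

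**Theorem 2.** *Let Assumption 1 (i) hold, and let $\varphi>0$ be regularly varying with index $\alpha\in(1/p,1/2)$.*

*(a) We have $D_\Sigma(n)=O(\varphi(n))$ for some $\Sigma$ if and only if $\omega_j=O(\varphi(2^j))$. The same holds with $o$ in place of $O$. If $\omega_j\asymp\varphi(2^j)$, then $D_\Sigma(n)\asymp\varphi(n)$ for the matrix $\Sigma$ of Theorem 1 (b).*

*(b) There are a matrix $\Sigma$ and a single coupling with*
$$
\Big\|\max_{t\le n}|S_t-W_\Sigma(t)|\Big\|_p=O(\varphi(n)) \tag{2}
$$
*if and only if there is a single coupling with*
$$
\Big\|\max_{t\le n}|S_t-S_t^\circ|\Big\|_p=O(\varphi(n)). \tag{3}
$$
*Under (2), $S_n-W_\Sigma(n)=o(\varphi(n)\log^\theta n)$ almost surely for every $\theta>1/p$.*

The restriction on $\alpha$ cannot be relaxed within $(0,1/2]$.

**Proposition 3.** *Let $p>2$ and $\alpha\in(0,1/p]\cup\{1/2\}$. There is a real-valued process satisfying Assumption 1 (i) with $\omega_j=O(2^{j\alpha})$, such that $\limsup_n n^{-\alpha}D_\Sigma(n)=\infty$ for every $\Sigma$.*

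## 4 Applications

### 4.1 Moving sums of estimated factors

Let $\{\mathbf X_t\}$ be an $N$-dimensional series observed for $1\le t\le T$, where $N$ may depend on $T$. We work under the null hypothesis that $\Psi=N^{-1}\mathsf E(\mathbf X_t\mathbf X_t^\top)$ does not depend on $t$. Let $\lambda_1\ge\dots\ge\lambda_N$ be its eigenvalues, and set $\lambda_{N+1}=0$.

For fixed $r\le N$, let $V$ contain the $r$ leading eigenvectors of $\Psi$, and let $\Phi=\mathrm{diag}(\lambda_1,\ldots,\lambda_r)$. With $d=r(r+1)/2$, define
$$
\mathbf z_t=N^{-1/2}\Phi^{-1/2}V^\top\mathbf X_t,\qquad S_k=\sum_{t\le k}\mathsf{Vech}(\mathbf z_t\mathbf z_t^\top-I),\qquad \Xi_k=\sum_{t\le k}\big(N^{-1}\mathbf X_t\mathbf X_t^\top-\Psi\big).
$$
The estimated factors $\widehat{\mathbf g}_t$ are defined like $\mathbf z_t$, with $\Psi$ replaced by its sample version $\widehat\Psi=\Psi+\Xi_T/T$. They are the usual principal component estimators.

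**Assumption 2.** *For some $p>2$, $\zeta\in[1/p,1/2)$ and $c_0$, none depending on $N$ or $T$:*

*(i) $\lambda_1\le c_0$ and $\lambda_r-\lambda_{r+1}\ge1/c_0$.*

*(ii) $\max_{k\le T}\|\Xi_k\|=O_P(\sqrt T)$.*

*(iii) $S$ satisfies Assumption 1 with $\Omega(n)\le c_0n^\zeta$ for all $n$, and the smallest eigenvalue of its matrix $\Sigma$ is at least $1/c_0$.*

**Proposition 4.** *Under Assumption 2, there are a random orthogonal matrix $O$ and a Wiener process $W_\Sigma$ such that, as $T\to\infty$,*
$$
\max_{k\le T}\Big|\sum_{t\le k}\mathsf{Vech}\big(O^\top\widehat{\mathbf g}_t\widehat{\mathbf g}_t^\top O-I\big)-W_\Sigma(k)+\frac kTW_\Sigma(T)\Big|=O_P(T^\zeta). \tag{4}
$$
*Suppose also that $\gamma/T\to0$ and $T^{2\zeta}\log(T/\gamma)/\gamma\to0$, and let*
$$
\mathbf M(k)=\frac1{\sqrt{2\gamma}}\Big(\sum_{t=k+1}^{k+\gamma}-\sum_{t=k-\gamma+1}^{k}\Big)\mathsf{Vech}\big(O^\top\widehat{\mathbf g}_t\widehat{\mathbf g}_t^\top O\big).
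$$
*Then, for every $y\in\mathbb R$,*
$$
\mathsf P\Big(a(T/\gamma)\max_{\gamma\le k\le T-\gamma}|\Sigma^{-1/2}\mathbf M(k)|-b(T/\gamma)\le y\Big)\to\exp(-2e^{-y}),
$$
*where $a(x)=\sqrt{2\log x}$ and $b(x)=2\log x+\frac d2\log\log x+\log\frac32-\log\Gamma(d/2)$.*

Part (i) of Assumption 2 holds for large $N$ when there are $r$ pervasive factors and the idiosyncratic covariance is bounded. Suppose that, in addition, $N^{-1/2}\mathbf X_t$ is an $L_\nu$-decomposable Bernoulli shift, uniformly in $N$, with $\nu>4$ and $a>1$. Then part (ii) and the bound on $\Omega$ hold with $p=\nu/2$ and $\zeta=2/\nu$; see Section A.5.

In that case, provided that $\Sigma$ is uniformly non-singular, no relation between $N$ and $T$ is needed. Barigozzi, Cho and Trapani (2024) require $T^{1/2+\epsilon}/N\to0$ and use $\zeta=\max\{2/\nu,\,1-\log N/\log T\}$. On the other hand, they allow the idiosyncratic covariance to vary over time, which we do not.

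Their centring contains $\log(1/2)$ where ours contains $\log(3/2)$. The latter corresponds to the local correlation $1-3|h|/2$ of the limiting process, and agrees with Eichinger and Kirch (2018).

### 4.2 Nearly additive statistics

The process $S$ need not be presented as a partial sum. Let $\eta_1,\eta_2,\ldots$ be i.i.d., and let $F_{s,t}=F_{t-s}(\eta_{s+1},\ldots,\eta_t)\in L^p$ be any $\mathbb R^d$-valued statistics. Their departure from additivity is
$$
\delta(n)=\Big\|\max_{1\le m\le n}|F_{0,n+m}-F_{0,n}-F_{n,n+m}|\Big\|_p .
$$

**Proposition 5.** *If $\delta(n)=O(n^\alpha)$ for some $\alpha\in(1/p,1/2)$, then $S_t=F_{0,t}-\mathsf EF_{0,t}$ satisfies (2) with $\varphi(n)=n^\alpha$. In particular, for every $\epsilon>0$ there is a coupling with $S_n-W_\Sigma(n)=o(n^\epsilon)$ almost surely in each of the following cases.*

*(a) The $\eta_t$ are real, $\lambda>0$ is fixed, and $F_{0,n}$ is the optimal segmentation cost*
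$$
\min_{\theta\in\mathbb R^n}\Big\{\sum_{t\le n}(\eta_t-\theta_t)^2+\lambda\,\#\{t<n:\theta_t\ne\theta_{t+1}\}\Big\}.
$$

*(b) $F_{0,n}$ is the number of sites visited at times $1,\ldots,n$ by a simple random walk in $\mathbb Z^\ell$, $\ell\ge4$.*

Case (a) requires no moments of $\eta_t$. For case (b), SIPs are given by Hamana (1998) and Cygan, Sandrić and Šebek (2023); to our knowledge, their error exponents do not go below $1/4$.

## 5 Conclusions

For exponents strictly between $1/p$ and $1/2$, the $L^p$ error in the SIP has the same growth bounds as the cost of making two adjacent halves of the process independent copies of one another. The Gaussian approximation assumed in the theory of MOSUM procedures can therefore be verified by constructing one coupling at each scale.

The characterisation concerns errors in $L^p$. We do not characterise approximation that holds only in probability or almost surely, and we do not obtain logarithmic rates. Growing dimension and time-varying long-run covariances are natural next questions.

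## References

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows*, 2nd ed. Birkhäuser.

arXiv:2612.25775 (2026). Sharp dependence conditions for Komlós–Major–Tusnády approximation of stationary processes. Preprint.

Aue, A., Hörmann, S., Horváth, L. and Hušková, M. (2014). Dependent functional linear models with applications to monitoring structural change. *Statist. Sinica* 24.

Barigozzi, M., Cho, H. and Trapani, L. (2024). Moving sum procedure for multiple change point detection in large factor models. arXiv:2410.02918.

Berkes, I., Hörmann, S. and Schauer, J. (2011). Split invariance principles for stationary processes. *Ann. Probab.* 39.

Berkes, I., Liu, W. and Wu, W. B. (2014). Komlós–Major–Tusnády approximation under dependence. *Ann. Probab.* 42.

Berkes, I. and Philipp, W. (1979). Approximation theorems for independent and weakly dependent random vectors. *Ann. Probab.* 7.

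Cuny, C., Dedecker, J. and Merlevède, F. (2018). On the Komlós, Major and Tusnády strong approximation for some classes of random iterates. *Stochastic Process. Appl.* 128.

Cygan, W., Sandrić, N. and Šebek, S. (2023). Invariance principle for the capacity and the cardinality of the range of stable random walks. *Stochastic Process. Appl.* 163.

Dedecker, J. and Prieur, C. (2004). Coupling for $\tau$-dependent sequences and applications. *J. Theoret. Probab.* 17.

Eichinger, B. and Kirch, C. (2018). A MOSUM procedure for the estimation of multiple random change points. *Bernoulli* 24.

Einmahl, U. (1989). Extensions of results of Komlós, Major, and Tusnády to the multivariate case. *J. Multivariate Anal.* 28.

Götze, F. and Zaitsev, A. Yu. (2008). Bounds for the rate of strong approximation in the multidimensional invariance principle. *Teor. Veroyatn. Primen.* 53.

Hamana, Y. (1998). An almost sure invariance principle for the range of random walks. *Stochastic Process. Appl.* 78.

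Hušková, M. and Slabý, A. (2001). Permutation tests for multiple changes. *Kybernetika* 37.

Karmakar, S. and Wu, W. B. (2020). Optimal Gaussian approximation for multiple time series. *Statist. Sinica* 30.

Kirch, C. and Reckrühm, K. (2024). Data segmentation for time series based on a general moving sum approach. *Ann. Inst. Statist. Math.* 76.

Komlós, J., Major, P. and Tusnády, G. (1975, 1976). An approximation of partial sums of independent RV's and the sample DF, I and II. *Z. Wahrsch. Verw. Gebiete* 32 and 34.

Ledoux, M. (2017). On optimal matching of Gaussian samples. *Zap. Nauchn. Sem. POMI* 457.

Le Gall, J.-F. (1986). Propriétés d'intersection des marches aléatoires, I. *Comm. Math. Phys.* 104.

Mathieu, P. and Sisto, A. (2020). Deviation inequalities for random walks. *Duke Math. J.* 169.

Merlevède, F. and Rio, E. (2012). Strong approximation of partial sums under dependence conditions with application to dynamical systems. *Stochastic Process. Appl.* 122.

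Neininger, R. and Sulzbach, H. (2015). On a functional contraction method. *Ann. Probab.* 43.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24.

Sakhanenko, A. I. (2006). Estimates in the invariance principle in terms of truncated power moments. *Sib. Math. J.* 47.

Steinebach, J. and Eastwood, V. R. (1996). Extreme value asymptotics for multivariate renewal processes. *J. Multivariate Anal.* 56.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

## Appendix A. Proofs

Constants $C,C_1,C_2$ depend only on $d$ and the exponents $p,q,\beta$, while $C_K$ may also depend on $K$. We write $\mathsf g$ for the standard Gaussian measure in any dimension. We use the gluing lemma, and the existence and measurable selection of optimal couplings (Villani, 2009, Chapter 1, Theorem 4.1 and Corollary 5.22).

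### A.1 Preliminary lemmas

For centred i.i.d. vectors and $q>2$, Rosenthal's inequality reads
$$
\Big\|\sum_{j\le m}V_j\Big\|_q\le C\big(m^{1/2}\|V_1\|_2+m^{1/q}\|V_1\|_q\big). \tag{A.1}
$$
For non-negative i.i.d. variables, it holds with $m\mathsf EV_1$ as the first term.

Given centred $V$ with $\|V\|_q=\rho$, its *$m$-truncation* $V'$ is the centred version of $V\mathbb I\{|V|\le m^{1/q}\rho\}$. Put $V''=V-V'$. By Markov's inequality and (A.1),
$$
|V'|\le2m^{1/q}\rho,\qquad\|V''\|_2\le m^{1/q-1/2}\rho,\qquad\max_{m'\le m}\Big\|\sum_{j\le m'}V_j''\Big\|_q\le Cm^{1/q}\rho. \tag{A.2}
$$

Let $P_t$ be the Ornstein–Uhlenbeck semigroup. It multiplies the Hermite component of order $k$ by $e^{-kt}$. It also satisfies $\|P_tF\|_q\le\|F\|_2$ when $e^{2t}\ge q-1$ (Nelson, 1973). The first lemma is a form of the inequality of Ledoux (2017).

**Lemma A.1.** *If $f$ is a probability density with respect to $\mathsf g$ and $q\ge2$, then $\mathsf d_q(f\mathsf g,\mathsf g)\le2q\|f-1\|_{L^q(\mathsf g)}$ for the Euclidean norm, in every dimension.*

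*Proof.* Let $h=f-1\in L^q(\mathsf g)$. Mehler's formula and the Cauchy–Schwarz inequality give $|\nabla P_th|\le(e^{2t}-1)^{-1/2}(P_th^2)^{1/2}$. Hence $v=\int_0^\infty\nabla P_th\,dt$ satisfies $\|v\|_q\le\frac\pi2\|h\|_q$. Integration by parts gives $\int\nabla\phi\cdot v\,d\mathsf g=\int\phi h\,d\mathsf g$ for smooth compactly supported $\phi$.

Thus, with $f_s=1-s+sf$, the curve $f_s\mathsf g$ solves the continuity equation with velocity $v/f_s$. Its $\mathsf d_q$-length is at most the integral of the $L^q(f_s\mathsf g)$ norms of the velocity (Ambrosio, Gigli and Savaré, 2008, Theorem 8.3.1). Since $f_s\ge1-s$, this is at most $\|v\|_q\int_0^1(1-s)^{1/q-1}ds=q\|v\|_q$. ∎

**Lemma A.2.** *Let $q>2$ and $K\ge2q$. Let $(G_j,\xi_j)$, $j\le K$, be i.i.d., where $G_j=(G_{j,1},\ldots,G_{j,L})$ is standard Gaussian in $(\mathbb R^d)^L$, and $\xi_j$ is centred with $\|\xi_j\|_q=\rho\le K^{-4}$. Let $\xi_j'$ be the $K$-truncation of $\xi_j$, and set*
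$$
Z_j=L^{-1/2}\sum_{t\le L}G_{j,t},\qquad U=\sum_{j<K}\xi_j',\qquad\mathcal L=\exp\big(U^\top Z_K-|U|^2/2\big),\qquad u=2K^{3/2}\rho .
$$
*Let $\widetilde G$ be obtained from $G=(G_1,\ldots,G_K)$ by adding $L^{-1/2}U$ to every $G_{K,t}$. Then:*

*(a) $|U|\le u\le1$ and $\|\sum_{j\le K}\xi_j-U\|_q\le CK^{1/q}\rho$.*

*(b) $\mathsf E\phi(\widetilde G)=\mathsf E\{\phi(G)\mathcal L\}$ for every bounded measurable $\phi$.*

*(c) $\|\mathcal L-1\|_{2q}\le Cu$, $\|\mathcal L-1-U^\top Z_K\|_q\le Cu^2$ and $\mathsf E\mathcal L^{2-2q}\le C$.*

*Proof.* Part (a) follows from (A.2), since the difference equals $\xi_K+\sum_{j<K}\xi_j''$. The vector $G_K$ is independent of $(G_1,\ldots,G_{K-1},U)$, so (b) is the formula for a shifted Gaussian density. Given $U$, we can write $\mathcal L=\exp(tZ-t^2/2)$, with $t=|U|\le1$ and $Z$ standard normal. Taylor expansion in $t$ and the Gaussian moment generating function give (c). ∎

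The next lemma shows that, once the covariances match, a deviation from the Gaussian law grows much more slowly than $m^{1/2}$ under summation.

**Lemma A.3.** *Let $q>2$, $1/q<\beta<1/2$ and $\sigma\ge0$. Let $Y,Y_1,Y_2,\ldots$ be centred i.i.d. vectors in $L^q$, and set*
$$
w=\mathsf d_q\big(Y,\mathcal N(0,\sigma^2I)\big),\qquad\varepsilon=\|\mathsf{Cov}(Y)^{1/2}-\sigma I\| .
$$
*For every power of two $m$,*
$$
w_m:=\mathsf d_q\Big(\sum_{j\le m}Y_j,\ \mathcal N(0,m\sigma^2I)\Big)\le C\big(m^\beta w+m^{1/2}\varepsilon\big).
$$

*Proof.* In Steps 1–3, we take $\sigma=1$ and $\varepsilon=0$.

*Step 1: one merge.* Let $K\ge2q$ and $w\le K^{-4}$. Write $Y_j=Z_j+\xi_j$ using independent optimal couplings, and apply Lemma A.2 with $L=1$. Set $\bar Z=K^{-1/2}\sum_{j\le K}Z_j$. By part (b), the density of $\bar Z+K^{-1/2}U$ with respect to $\mathsf g$ is given by $\mathsf E(\mathcal L\mid\bar Z)$. By part (c) and symmetry,
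$$
\|\mathsf E(\mathcal L\mid\bar Z)-1\|_q\le K\big\|\mathsf E(Z_K^\top\xi_1'\mid\bar Z)\big\|_q+CK^3w^2. \tag{A.3}
$$
On the right, we may replace $\xi_1'$ by $\mathsf E(\xi_1'\mid Z_1)=AZ_1+\psi(Z_1)$. Here $A=\mathsf E(\xi_1'Z_1^\top)$, and $\psi$ has Hermite components of order at least two, with $\|\psi\|_2\le w$.

For the linear term, $\mathsf{Cov}(Y)=I$ gives $\mathsf E(\xi_1Z_1^\top+Z_1\xi_1^\top)=-\mathsf E(\xi_1\xi_1^\top)$. By (A.2),
$$
\|A+A^\top\|\le w^2+2\|\xi_1''\|_2\le3K^{1/q-1/2}w .
$$
Also, $\mathsf E(Z_K^\top AZ_1\mid\bar Z)=K^{-1}(\bar Z^\top A\bar Z-\operatorname{tr}A)$ depends on $A$ only through $A+A^\top$. Its $L^q$ norm is therefore at most $CK^{1/q-3/2}w$.

For the remaining term, let $Z^*=(Z_1+Z_K)/\sqrt2$ and $F(Z^*)=\mathsf E(Z_K^\top\psi(Z_1)\mid Z^*)$. Then $\|F\|_2\le w$, and $F$ is orthogonal to polynomials of degree at most two. Since $\bar Z-(2/K)^{1/2}Z^*$ is independent of $(Z_1,Z_K)$, we have
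$$
\mathsf E(Z_K^\top\psi(Z_1)\mid\bar Z)=P_tF(\bar Z),\qquad e^{-2t}=2/K .
$$
With $e^{2t_0}=q-1$, hypercontractivity gives $\|P_tF\|_q\le\|P_{t-t_0}F\|_2\le(2q/K)^{3/2}w$.

As $K^3w\le K^{-1}$, the left side of (A.3) is at most $CK^{1/q-1/2}w$. We apply Lemma A.1, multiply by $K^{1/2}$ and use Lemma A.2 (a). This gives $w_K\le C_1K^{1/q}w$, where $C_1$ does not depend on $K$.

*Step 2: small $w$.* Fix a power of two $K_0\ge2q$ with $C_1K_0^{1/q}\le K_0^\beta$, and let $w\le K_0^{-4}$. The normalised sum of $K_0$ copies has identity covariance, and its distance from $\mathsf g$ is at most $K_0^{\beta-1/2}w\le w$. Step 1 can thus be iterated, and $w_m\le m^\beta w$ when $m$ is a power of $K_0$. Since $w_{2m}\le2w_m$, we get $w_m\le K_0m^\beta w$ for all powers of two.

*Step 3: large $w$.* We claim that there is $c\in(0,1)$, depending only on $q$, $d$ and $K_0$, such that
$$
m^{1/q-1/2}\|Y\|_q\le c\quad\text{implies}\quad m^{-1/2}w_m\le K_0^{-4}. \tag{A.4}
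$$
Consider any sequence of laws and sample sizes with $m^{1/q-1/2}\|Y\|_q\to0$. The normalised sums converge weakly to $\mathsf g$ by Lyapunov's theorem. For the $m$-truncations, (A.2) gives $m^{-1/2}\sum Y_j''\to0$ in $L^q$. Moreover, $m^{-1/2}\sum Y_j'$ is bounded in $L^{2q}$ by (A.1), because $m^{1/(2q)}\|Y'\|_{2q}\le2m^{1/q}\|Y\|_q$. The $q$th powers are therefore uniformly integrable, so convergence holds in $\mathsf d_q$. This proves (A.4).

Now let $w>K_0^{-4}$, so that $1\le\|Y\|_q\le Cw$. Let $m_1$ be the least power of two satisfying the hypothesis of (A.4). For $m\le m_1$ we have $m^{1/2}\le Cm^{1/q}\|Y\|_q$, so (A.1) gives $w_m\le Cm^{1/q}w$. For $m>m_1$, apply Step 2 to the normalised sum of $m_1$ copies. It gives $w_m\le C(m/m_1)^\beta w_{m_1}\le Cm^\beta w$.

*Step 4: general covariance.* If $\varepsilon\ge\sigma/2$, which includes $\sigma=0$, then (A.1) gives
$$
w_m\le C\{m^{1/2}(\sigma+\varepsilon)+m^{1/q}(w+\sigma)\}\le C(m^{1/q}w+m^{1/2}\varepsilon).
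$$
Otherwise, rescale to $\sigma=1$ and put $\widetilde Y=\mathsf{Cov}(Y)^{-1/2}Y$. Then $|\widetilde Y-Y|\le2\varepsilon|Y|$, so $\|\widetilde Y-Y\|_2\le C\varepsilon$ and $\|\widetilde Y-Y\|_q\le w+C\varepsilon$. Apply Steps 2 and 3 to $\widetilde Y$, and (A.1) to $\widetilde Y-Y$. ∎

The last lemma realises a nearly optimal coupling of endpoints through a small change of the whole Gaussian path. Write $\nu_L$ for the law of $(W_{\sigma^2I}(t))_{t\le L}$.

**Lemma A.4.** *Let $q>2$, $K\ge2q$ and $\sigma\ge0$. Let $(B_j,\xi_j)$, $j\le K$, be i.i.d., where $B_j\sim\nu_L$ and $\xi_j$ is centred with $\|\xi_j\|_q=\rho$. Set $B=B_1\oplus\dots\oplus B_K$ and $Y=B(KL)+\sum_j\xi_j$. There is $B'\sim\nu_{KL}$ such that*
$$
\|Y-B'(KL)\|_q\le\mathsf d_q\big(Y,\mathcal N(0,KL\sigma^2I)\big)+CK^{1/q}\rho,\qquad\big\||B-B'|_\infty\big\|_q\le C_K\rho .
$$

*Proof.* If $\sigma=0$, take $B'=0$. Otherwise, rescale so that $L\sigma^2=1$.

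If $\rho>K^{-4}$, couple $B'(KL)$ optimally with $Y$, and complete $B'$ with an independent Gaussian bridge. Doob's inequality gives $\||B-B'|_\infty\|_q\le CK^{1/2}\le C_K\rho$.

Let $\rho\le K^{-4}$. Write the increments of $B$ as $L^{-1/2}G$, and apply Lemma A.2. The path $\widetilde B$ with increments $L^{-1/2}\widetilde G$ satisfies $|\widetilde B-B|_\infty\le u$ and $\widetilde B(KL)=B(KL)+U$.

Choose orthonormal coordinates $G=(x,y)$ in which $x=K^{-1/2}B(KL)$, and write $\widetilde G=(\tilde x,\tilde y)$. With respect to $\mathsf g$, the vector $\widetilde G$ has density $f=\mathsf E(\mathcal L\mid x,y)$, and $\tilde x$ has density $f_1=\mathsf E(\mathcal L\mid x)$.

Conditionally on $\tilde x$, couple $\tilde y$ optimally with a standard Gaussian vector $y'$. Then $y'$ is independent of $\tilde x$. By Lemma A.1, the Cauchy–Schwarz and Jensen inequalities, and Lemma A.2 (c),
$$
\mathsf E|\tilde y-y'|^q\le C\int f_1^{1-q}|f-f_1|^q\,d\mathsf g\le C(\mathsf E\mathcal L^{2-2q})^{1/2}\|\mathcal L-1\|_{2q}^q\le Cu^q .
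$$
The constant does not depend on $L$.

Next, couple $\tilde x$ optimally with a standard Gaussian vector $x'$, using only $\tilde x$ and fresh randomness. Then $x'$ and $y'$ are independent, so $G'=(x',y')$ is standard Gaussian. Let $B'$ have increments $L^{-1/2}G'$. By construction,
$$
\|\widetilde B(KL)-B'(KL)\|_q=\mathsf d_q\big(B(KL)+U,\ \mathcal N(0,KI)\big)\le u .
$$
The equality and two applications of Lemma A.2 (a) give the first claim. The second follows from $|\widetilde B-B'|_\infty\le K^{1/2}|\widetilde G-G'|$ and $\|\widetilde G-G'\|_q\le Cu$. ∎

### A.2 Proof of Theorem 1

Coupling independent pieces separately shows that
$$
\mathsf d_p(\mu\oplus\mu',\ \tilde\mu\oplus\tilde\mu')\le\mathsf d_p(\mu,\tilde\mu)+\mathsf d_p(\mu',\tilde\mu'). \tag{A.5}
$$

*Proof of (a).* A Wiener path is the concatenation of two independent halves. Hence $\omega_j\le D_\Sigma(2^j)+2D_\Sigma(2^{j-1})$ by (A.5), and $D_\Sigma$ is non-decreasing. ∎

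*Proof of (b).*

*Step 1: reduction to $\Sigma=\sigma^2I$.* For a unit vector $e$, the definition of $\omega_j$ gives
$$
\big|\,\|e^\top S_{2^j}\|_2-\sqrt2\,\|e^\top S_{2^{j-1}}\|_2\big|\le\omega_j .
$$
Thus $2^{-j/2}\|e^\top S_{2^j}\|_2$ converges. By polarisation $\Sigma$ exists, and $\|\Sigma\|^{1/2}\le\Omega(1)$.

Project $S$ onto the range and the kernel of $\Sigma$, and whiten the first projection. A linear map multiplies the splitting costs by at most its norm. The second projection is compared with zero and needs no coupling. Undoing the whitening produces the factor $\kappa$. It therefore suffices to prove (1) when $\Sigma=\sigma^2I$ with $\sigma\ge0$.

*Step 2: a tree of paths.* Put $q=2p$ and $\beta=3/(4p)$. Let $K=2^h\ge2q$ be a constant, to be fixed in Step 4. Define $b_0=\omega_0$ and
$$
b_k=\mathsf d_p\big(\mu_{K^k},\ \mu_{K^{k-1}}^{\oplus K}\big)\quad(k\ge1),\qquad a_k=\sum_{i\ge0}\min\{K^{(k-i)/p},K^{(k-i)/2}\}\,b_i\quad(k\ge0).
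$$
By (A.5), $b_k\le K\sum_{h(k-1)<j\le hk}\omega_j$ for $k\ge1$. From this and the definition of $a_k$,
$$
a_k\le K\,\Omega(K^k),\qquad a_{k+1}\ge K^{1/p}a_k. \tag{A.6}
$$

Take a $K$-ary tree of height $m$, with leaves at level $0$. We attach a path $Y_v\sim\mu_{K^k}$ to each node $v$ of level $k$. The leaves receive independent paths. At a higher node, with children $c$, we couple $Y_v$ optimally with $\bigoplus_cY_c$. Thus
$$
\bar\Delta_v=\Big|Y_v-\bigoplus_cY_c\Big|_\infty\quad\text{satisfies}\quad\|\bar\Delta_v\|_p=b_k .
$$
Here and below, the objects at a node are generated from those in its subtree and fresh randomness, by the same rule throughout a level. The subtrees rooted at a given level are therefore i.i.d.

Let $\Delta_v=Y_v(K^k)-\sum_cY_c(K^{k-1})$, and $\Delta_v=Y_v(1)$ at a leaf. Each $\Delta_v$ is centred, with $\|\Delta_v\|_p\le b_k$. Write $\mathcal D_i(v)$ for the $K^{k-i}$ nodes of level $i$ in the subtree of $v$. Then
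$$
Y_v(K^k)=\sum_{i\le k}\sum_{z\in\mathcal D_i(v)}\Delta_z .
$$

*Step 3: truncation.* For $z$ of level $i$ and $s\ge0$, let $\Delta_z^{[s]}$ be the centred version of $\Delta_z\mathbb I\{|\Delta_z|\le b_iK^{s/p}\}$. Set $\Delta_z^{[-1]}=0$. For $v$ of level $k$, define the following sums over $i\le k$ and $z\in\mathcal D_i(v)$:
$$
\Theta_v=\sum\Delta_z^{[k-i]},\qquad A_v=\sum\big|\Delta_z^{[k-i]}-\Delta_z^{[k-i-1]}\big|,\qquad R_v=\sum\big|\Delta_z-\Delta_z^{[k-i]}\big| .
$$
The vector $\Theta_v$ is centred and bounded. By the triangle inequality,
$$
|Y_v(K^k)-\Theta_v|\le R_v,\qquad\Big|\Theta_v-\sum_c\Theta_c\Big|\le A_v,\qquad\sum_cR_c\le R_v+A_v. \tag{A.7}
$$
We claim that
$$
\|A_v\|_q\le C_Ka_k,\qquad\|R_v\|_p\le Ca_k,\qquad\big\|\mathsf{Cov}(\Theta_v)^{1/2}-\sigma K^{k/2}I\big\|\le a_k. \tag{A.8}
$$
To prove this, fix $i$ with $b_i>0$, and put $s=k-i$.

The contribution of level $i$ to $A_v$ is at most $2b_i$ if $s=0$. If $s\ge1$, it is at most $b_iK^{s/p}(J+\mathsf EJ)$, where $J$ counts the nodes $z\in\mathcal D_i(v)$ with $|\Delta_z|>b_iK^{(s-1)/p}$. This count is binomial with mean at most $K$, so $\|J\|_q\le C_K$. Summing over $i$ gives the first bound.

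The contribution of level $i$ to $R_v$ is a sum of $K^s$ non-negative i.i.d. terms. Each has mean at most $2b_iK^{s/p-s}$ and $L^p$ norm at most $2b_i$. By Rosenthal's inequality, the sum has $L^p$ norm at most $Cb_iK^{s/p}$. This gives the second bound.

Finally, $\|\Delta_z-\Delta_z^{[s]}\|_2\le b_iK^{s/p-s/2}$. Independence within each level gives
$$
\|Y_v(K^k)-\Theta_v\|_2\le\sum_{i\le k}K^{(k-i)/p}b_i .
$$
The argument of Step 1, with $K$ pieces in place of two, gives
$$
\big|\,\|e^\top Y_v(K^k)\|_2-\sigma K^{k/2}\big|\le\sum_{i>k}K^{(k-i)/2}b_i
$$
for unit vectors $e$. Taking $e$ to be each eigenvector of $\mathsf{Cov}(\Theta_v)$ proves the third bound.

*Step 4: the Gaussian paths.* We attach a path $B_v\sim\nu_{K^k}$ to each node of level $k$, and write
$$
\xi_v=\Theta_v-B_v(K^k),\qquad\rho_k=\|\xi_v\|_q .
$$
At the leaves, draw $B_v$ independently. The last display of Step 3 gives $\sigma\le a_0$, so $\rho_0\le Ca_0$.

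At a higher node, apply Lemma A.4 to the pairs $(B_c,\xi_c)$ of its children, and call the result $B_v$. The vector $Y$ of that lemma is $\sum_c\Theta_c$. We bound its distance from the Gaussian law by Lemma A.3, with $w\le\rho_{k-1}$ and $\varepsilon\le a_{k-1}$. Together with (A.7) and (A.8), this yields
$$
\rho_k\le C_2K^\beta\rho_{k-1}+C_Ka_k ,
$$
where $C_2$ does not depend on $K$.

Since $\beta<1/p$, we can fix $K=K(p,d)$ so that $C_2K^\beta\le K^{1/p}/2$. From now on, $C_K$ is absorbed into $C$. By (A.6) and induction, and then by Lemma A.4,
$$
\rho_k\le Ca_k,\qquad\Big\|\,\Big|B_v-\bigoplus_cB_c\Big|_\infty\Big\|_q\le Ca_k. \tag{A.9}
$$

*Step 5: the maximal error.* Let $E_v=|Y_v-B_v|_\infty$. Put $Q_v=|\xi_v|$ at a leaf, and elsewhere put
$$
Q_v=A_v+\Big|B_v-\bigoplus_cB_c\Big|_\infty+\sum_c|\xi_c| .
$$
By (A.8) and (A.9), $\|Q_v\|_q\le Ca_k$ at level $k$. At a leaf, $E_v-R_v\le Q_v$.

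At a higher node, consider a time in the block of its $j$th child $c_j$. There, the two concatenated paths differ by at most
$$
\sum_{l<j}(R_{c_l}+|\xi_{c_l}|)+E_{c_j}\le\sum_cR_c+\sum_c|\xi_c|+\max_c(E_c-R_c).
$$
The last inequality of (A.7) then gives
$$
E_v-R_v\le\max_c(E_c-R_c)+\bar\Delta_v+Q_v .
$$
We iterate this from the root to the leaves. Level $k$ has $K^{m-k}$ nodes, so
$$
\|E_{\rm root}\|_p\le\|R_{\rm root}\|_p+\sum_{k=1}^mK^{(m-k)/p}b_k+C\sum_{k=0}^mK^{(m-k)/q}a_k\le Ca_m .
$$
In the last sum we used $a_k\le K^{-(m-k)/p}a_m$ and $q>p$.

Given $n$, choose the least $m$ with $K^m\ge n$. Then $D_\Sigma(n)\le Ca_m\le C\Omega(K^m)\le CK^{1/2}\Omega(n)$, which proves (1). ∎

### A.3 Proof of Theorem 2

*(a)* Necessity follows from Theorem 1 (a). For sufficiency, Potter's bounds and $1/p<\alpha<1/2$ give constants $c,c'>0$ such that
$$
\frac{\Omega(n)}{\varphi(n)}\le c'\sum_{j\ge0}2^{-c|j-\log_2n|}\frac{\omega_j}{\varphi(2^j)} .
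$$
The right side is bounded if $\omega_j=O(\varphi(2^j))$, and tends to zero if $\omega_j=o(\varphi(2^j))$. Now apply Theorem 1 (b). The last claim combines both parts of Theorem 1 with the monotonicity of $D_\Sigma$.

*(b)* Either (2) or (3) implies $\omega_j=O(\varphi(2^j))$. For (2), this is Theorem 1 (a). For (3), let $\mu_n^\circ$ be the law of $(S_t^\circ)_{t\le n}$. Since $\mu^\circ_{2^j}=\mu^\circ_{2^{j-1}}\oplus\mu_{2^{j-1}}$, inequality (A.5) gives
$$
\omega_j\le\mathsf d_p(\mu_{2^j},\mu^\circ_{2^j})+\mathsf d_p(\mu^\circ_{2^{j-1}},\mu_{2^{j-1}}).
$$

In either case, part (a) gives $D_\Sigma(n)=O(\varphi(n))$. Under (2), this $\Sigma$ is the given matrix, since both equal $\lim_j2^{-j}\mathsf{Cov}(S_{2^j})$. Couple the independent pieces of $S^\circ$ separately with independent Wiener paths, and concatenate those paths. This gives one Wiener process with
$$
\Big\|\max_{t\le2^k}|S_t^\circ-W_\Sigma(t)|\Big\|_p\le D_\Sigma(1)+\sum_{j<k}D_\Sigma(2^j)=O(\varphi(2^k)).
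$$
Gluing this coupling to (2) gives (3), and gluing it to (3) gives (2). The almost sure bound follows from Markov's inequality and the Borel–Cantelli lemma along $n=2^k$. ∎

### A.4 Proof of Proposition 3

In each case $S$ has independent symmetric increments $X_t$. Comparing increments gives, for fixed $\Sigma$,
$$
2D_\Sigma(n)\ge\Big\|\max_{t\le n}|X_t|\Big\|_p-O(\sqrt{\log n}). \tag{A.10}
$$

*Case $\alpha<1/p$.* Take $X_t$ i.i.d. with $\mathsf P(|X_t|>x)=x^{-p'}$ for $x\ge1$, where $p<p'<1/\alpha$. Then $\omega_j=0$ for $j\ge1$, while (A.10) gives a lower bound of order $n^{1/p'}$.

*Case $\alpha=1/p$.* If $2^i$ is the largest power of two dividing $t$, let $|X_t|=2^{2i/p}$ with probability $2^{-i}$, and $X_t=0$ otherwise. Then $\mathsf E|X_t|^p=2^i$. The two laws defining $\omega_j$ differ only in their last increment, so $\omega_j\le2\cdot2^{j/p}$.

Let $n=4^k$, and consider the times $t\le n$ with $k<i<2k$. There are $2^{2k-i-1}$ such times for each $i$. The probabilities of their increments being non-zero sum to at most $1/6$. Restricting to the event that exactly one of them is non-zero gives
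$$
\mathsf E\max_{t\le n}|X_t|^p\ge\frac56\,(k-1)\,\frac n2 .
$$
By (A.10), $D_\Sigma(4^k)/4^{k/p}\to\infty$.

*Case $\alpha=1/2$.* Let $X_t=Z_t\log t$, with $Z_t$ i.i.d. standard normal. For $t\le n$, couple $X_{n+t}$ with $Z_{n+t}\log t$. Since $\sum_{t\le n}\log^2(1+n/t)=O(n)$, Doob's inequality gives $\omega_j=O(2^{j/2})$. However, $\|S_n\|_2\sim\sqrt n\log n$, so $D_\Sigma(n)/\sqrt n\to\infty$. ∎

### A.5 Proof of Proposition 4

Let $\widehat V$ and $\widehat\Phi$ be the sample versions of $V$ and $\Phi$. Put $H=V\Phi^{-1/2}$ and $\widehat H=\widehat V\widehat\Phi^{-1/2}$; the latter is defined with probability tending to one.

Since $\|\widehat\Psi-\Psi\|=O_P(T^{-1/2})$, the Davis–Kahan theorem gives an orthogonal $O$ with $\|\widehat VO-V\|=O_P(T^{-1/2})$. Hence
$$
O^\top\widehat\Phi O=(\widehat VO)^\top\widehat\Psi(\widehat VO)=\Phi+O_P(T^{-1/2}).
$$
As $\widehat HO=\widehat VO(O^\top\widehat\Phi O)^{-1/2}$, we obtain $\|\widehat HO-H\|=O_P(T^{-1/2})$.

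The identity $\widehat H^\top\widehat\Psi\widehat H=I$ gives
$$
\sum_{t\le k}\big(O^\top\widehat{\mathbf g}_t\widehat{\mathbf g}_t^\top O-I\big)=(\widehat HO)^\top\Big(\Xi_k-\frac kT\Xi_T\Big)\widehat HO .
$$
By Assumption 2 (ii), replacing $\widehat HO$ by $H$ costs $O_P(1)$, uniformly in $k$. Also, $\mathsf{Vech}(H^\top\Xi_kH)=S_k$. Since $\|\Sigma\|^{1/2}\le\Omega(1)\le c_0$, the number $\kappa$ is bounded, and Theorem 1 (b) yields (4).

Second differences remove the linear term in (4), so that
$$
\max_k\Big|\mathbf M(k)-\frac{W_\Sigma(k+\gamma)-2W_\Sigma(k)+W_\Sigma(k-\gamma)}{\sqrt{2\gamma}}\Big|=O_P(T^\zeta\gamma^{-1/2})=o_P\big(1/a(T/\gamma)\big).
$$
Passing from integer to real $k$ costs $O_P(\sqrt{\log T/\gamma})$, which is also negligible. For a standard Wiener process $W$ in $\mathbb R^d$, as $x\to\infty$,
$$
\mathsf P\Big(a(x)\sup_{1\le s\le x-1}\frac{|W(s+1)-2W(s)+W(s-1)|}{\sqrt2}-b(x)\le y\Big)\to\exp(-2e^{-y});
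$$
see Steinebach and Eastwood (1996, Lemma 3.1) and Kirch and Reckrühm (2024). Brownian scaling completes the proof. ∎

We also verify the claim about Bernoulli shifts in Section 4.1. By the Cauchy–Schwarz inequality, the summands of $\Xi_k$ have coupling errors $O(l^{-a})$ in $L^{\nu/2}$, for the Frobenius norm and uniformly in $N$. Since $a>1$, Example 1 shows that the splitting costs of $S$ are bounded, so $\Omega(n)=O(n^{2/\nu})$.

Next, decompose each summand into its martingale differences with respect to the innovations. The difference at lag $l$ has $L^2$ norm $O((1+l)^{-a})$. Applying Doob's inequality at each lag and summing over $l$ gives Assumption 2 (ii).

### A.6 Proof of Proposition 5

Set $S_1^\circ=S_1$ and $S^\circ_{2^j+m}-S^\circ_{2^j}=F_{2^j,2^j+m}-\mathsf EF_{0,m}$ for $1\le m\le2^j$. These pieces use disjoint innovations, so $S^\circ$ has the required law. Moreover,
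$$
\Big\|\max_{t\le2^k}|S_t-S_t^\circ|\Big\|_p\le2\sum_{j<k}\delta(2^j)=O(2^{k\alpha}).
$$
Theorem 2 (b) gives the first claim. For the two examples, it suffices to show that $\delta(n)=O(\log n)$ for every $p$. We may then take $\epsilon<1$, $\alpha=\epsilon/2$ and $p>2/\epsilon$.

In case (a), $0\le F_{0,n}\le\lambda n$. Restricting a minimiser to two parts of the sample does not increase its total cost, and joining two minimisers adds at most one change. Hence $0\le F_{0,n+m}-F_{0,n}-F_{n,n+m}\le\lambda$.

In case (b), view the walk forwards and backwards from its position at time $n$. The maximum defining $\delta(n)$ is at most the number $J_n$ of sites common to two independent walks of $n$ steps from the origin. Let $p_t(x)$ be the transition probabilities from the origin, and $g_n(x)=\sum_{t=0}^np_t(x)$.

The probability that one walk visits all of $x_1,\ldots,x_k$ is at most $\sum_\pi\prod_{i\le k}g_n(x_{\pi(i)}-x_{\pi(i-1)})$, where $\pi$ ranges over permutations and $x_{\pi(0)}=0$. Squaring, using the Cauchy–Schwarz inequality and summing over the sites gives
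$$
\mathsf EJ_n^k\le(k!)^2\Big(\sum_xg_n(x)^2\Big)^k .
$$
Finally, $\sum_xg_n(x)^2=\sum_{s,t\le n}p_{s+t}(0)=O(\log n)$, because $p_t(0)=O(t^{-\ell/2})$ and $\ell\ge4$. ∎
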